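# Can a Deep Neural Network Undo a Single Layer? An Inverse Function Theorem for Ridge Splines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parhi and Nowak model deep ReLU networks as compositions of maps of second-order bounded variation in the Radon domain. We ask whether such a map can also be inverted by a deep network of finite cost, and show that the answer depends on the regularizer. For the path-norm we prove an inverse function theorem: the inverse of a strongly monotone single-hidden layer map of $\mathbb R^d$ is a network with $d$ hidden layers, and its path-norm is bounded independently of the number of neurons. The depth $d$ is optimal in every dimension. For weight decay and for the regularizer of Parhi and Nowak, no depth suffices once $d\ge2$. There is an explicit $C^1$ layer, arbitrarily close to the identity, whose inverse has infinite cost for every depth and all intermediate dimensions. Both lower bounds hold for a generic layer near the identity.

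## 1. Introduction

Recovering the input of a map from its output is a basic task in signal processing and machine learning. Decoders, normalizing flows, and implicit layers all require solving $F(x)=y$. In the classical smoothness classes, the inverse function theorem says that $F^{-1}$ is as regular as $F$. Finite ReLU networks appear to behave in the same way, since the inverse of a continuous piecewise-linear bijection is again a ReLU network [1]. However, that statement does not control the weights, and it is the weights that are regularized when wide networks are trained.

Parhi and Nowak [18] describe regularized networks through the space $\mathcal R\mathrm{BV}^2_{\mathsf{deep}}(L)$. Its elements are compositions $f^{(L)}\circ\cdots\circ f^{(1)}$, where $f^{(\ell)}\in\mathcal R\mathrm{BV}^2(\mathbb R^{d_{\ell-1}};\mathbb R^{d_\ell})$ is a single-hidden layer network of possibly infinite width. They prove a representer theorem for the regularizer $\sum_\ell\|f^{(\ell)}\|$ and relate it to both weight decay and the path-norm. The union of these spaces is closed under composition by design.

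This paper asks whether it is closed under inversion. More generally, *how many layers are needed to undo one layer at finite cost?* We consider maps that are $\alpha$-*strongly monotone* for some $\alpha>0$, meaning that
$$(F(x)-F(x'))\cdot(x-x')\ge\alpha|x-x'|^2\qquad\text{for all }x,x'\in\mathbb R^d .$$
A Lipschitz map with this property is a bijection with a Lipschitz inverse, so conditioning is not an obstacle.

### 1.1. Contributions

1. We prove that the inverse of every strongly monotone $F\in\mathcal R\mathrm{BV}^2(\mathbb R^d;\mathbb R^d)$ has finite path-norm with $d$ hidden layers. For fixed $d$, the bound is polynomial in $\|F\|$ and $1/\alpha$ (Theorem 3.1).
2. We prove that $d-1$ hidden layers do not suffice (Theorem 4.3).
3. For $d\ge2$, we prove that the inverse generically lies in no space $\mathcal R\mathrm{BV}^2_{\mathsf{deep}}(L)$, even locally. It is not even a limit of networks of fixed depth, arbitrary widths, and bounded weight decay (Proposition 4.2 and Theorem 4.3).

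### 1.2. Connections to invertible and implicit architectures

Coupling layers [8] have inverses of the same form as themselves. Invertible residual layers [5] and equilibrium layers [2, 25] are instead solved by iteration, and unrolling the iteration gives a network whose depth grows with the accuracy. Our results determine when this growth can be avoided for a single-hidden layer block. Under a path-norm budget, a depth equal to the state dimension achieves every accuracy. Under a weight decay budget, in general no fixed depth does.

### 1.3. Related work

Bi-Lipschitz inversion preserves maps whose derivative has bounded variation [12] and maps whose coordinates are differences of convex functions [24]. These results do not provide a network of finite cost. We know of no earlier inverse function theorem, or counterexample, for the deep spaces studied here.

The path-norm spaces were introduced by E and Wojtowytsch [9]. They were developed further by Nakhleh and Nowak [14], who show that depth does not enlarge them when $d=1$. Ongie and Parhi [15] construct the spaces associated with weight decay, and Chen [7] describes deep networks by ladders of Hilbert spaces. We use a version of Chen's description in Appendix C.

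Shallow networks of finite norm cannot have curved creases [10], which already obstructs shallow inverses. Further separations between one and two hidden layers appear in [13, 15, 16, 17, 19]. Our lower bounds must exclude $d-1$ hidden layers in one case and every finite number in the other. The second is motivated by the observation that the boundary of a neuron bends only at boundaries from earlier layers [20].

Our upper bound borrows two ideas from convex geometry. These are the expansion of step functions in indicators of simplicial cones [23], and the additivity of polar cones and nearest-point maps [4, 21].

### 1.4. Roadmap

Section 2 defines the costs and prepares three lemmas on variational inequalities. Section 3 proves the inverse function theorem, and Section 4 gives the lower bounds. Section 5 derives consequences for training. The longer proofs are in the appendices.

## 2. Preliminaries

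We write $\rho=\max\{0,\cdot\}$, use $|\cdot|$ for Euclidean and operator norms, and let $B(p,r)$ be the closed ball. Constants $\Lambda_d,\Lambda_{d,D},\dots$ depend only on their subscripts and may change from line to line.

### 2.1. Single-hidden layer ReLU networks

We call an element of $\mathcal R\mathrm{BV}^2(\mathbb R^d;\mathbb R^D)$ a *layer*. Its norm is
$$\|f\|=\sum_{m=1}^D\Big(\mathcal R\mathrm{TV}^2(f_m)+|f_m(0)|+\sum_{k=1}^d|f_m(e_k)-f_m(0)|\Big),$$
where $\mathcal R\mathrm{TV}^2$ is the second-order total variation in the Radon domain. Layers are exactly the maps
$$f(x)=c_0+Cx+\int a(w,b)\,\big[\rho(w\cdot x-b)-\rho(-b)\big]\,d\mu(w,b),\tag{2.1}$$
where $\mu$ is a finite positive measure on $\mathbb S^{d-1}\times\mathbb R$ and $a(w,b)\in\mathbb R^D$ is a unit vector.

We say that $f$ has *size at most $M$* if it has such a representation with $|C|+\|\mu\|\le M$. A layer is *finite* if $\mu$ has finite support, and its size then refers to a finite representation. If $f$ has size at most $M$, then $x\mapsto Af(Bx+x_0)$ has size at most $|A||B|M$ for any matrices $A,B$.

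**Proposition 2.1** (see [18, Section 2.2 and Appendices A and D]).

1. *Every layer has size at most $2\|f\|$. A layer of size at most $M$ is $M$-Lipschitz and satisfies $\|f\|\le\Lambda_{d,D}(M+|f(0)|)$.*
2. *Closed norm balls are compact for locally uniform convergence.*
3. *On any finite set, a layer agrees with a finite layer of no larger norm.*

Item 1 is the integral representation of [18], with the linear part of its kernel moved into $C$. Item 2 follows from the weak$^*$ continuity of point evaluations and the Lipschitz bound. Item 3 is the representer theorem for vector-valued layers.

We also need a standard sampling argument, going back to [3].

**Lemma 2.2.** *If $f$ has size at most $M$, there are finite layers $f_n$ of size at most $M$ with $f_n(0)=f(0)$ and $\operatorname{Lip}(f_n-f)\to0$.*

*Proof.* The weak derivative of $f$ is $C+\int aw^{\mathsf T}1[w\cdot x>b]\,d\mu$. Replace $\mu$ by an empirical measure of the same mass. The sets $\{(w,b):w\cdot x>b\}$, $x\in\mathbb R^d$, form a VC class. By the uniform law of large numbers [22, Sections 2.4 and 2.6], the derivatives almost surely converge uniformly in $x$. ∎

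### 2.2. Deep ReLU networks and their costs

Let $\mathcal P_0$ be the affine functions with gradient of norm at most $1$. Let $\mathcal P_L$ consist of the finite sums
$$b+\sum_k\big(v_k\,\rho(g_k)+c_k\,g_k\big),\qquad b\in\mathbb R,\quad g_k\in\mathcal P_{L-1},\quad\sum_k(|v_k|+|c_k|)\le1 .$$
These are the networks with $L$ hidden layers, skip connections, and path-norm at most $1$. The sets $\mathcal P_L$ are convex, symmetric, and increasing in $L$. Since $t=\rho(t)-\rho(-t)$, the skip connections can be removed at the price of a factor $2^L$.

Let $\mathcal F_L$ consist of the scalar networks $W_{L+1}h_L+b_{L+1}$ of arbitrary finite widths, where $h_0=x$, $h_\ell=\rho(W_\ell h_{\ell-1}+b_\ell)$, and $\|W_\ell\|_{\mathsf F}\le1$ for all $\ell$.

For a function $u$ on $\Omega\subset\mathbb R^d$, define
$$\begin{aligned}\mathrm{PN}_L(u;\Omega)&=\inf\{M: u\text{ is a pointwise limit on }\Omega\text{ of a sequence in }M\mathcal P_L\},\\ \mathrm{WD}_L(u;\Omega)&=\inf\{M: u\text{ is a pointwise limit on }\Omega\text{ of a sequence in }M\mathcal F_L\}.\end{aligned}$$
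For vector-valued $u$ we take the maximum over its coordinates. On compact sets, finiteness of $\mathrm{PN}_L$ defines the spaces of [9, 14]. By homogeneity, $(L+1)\mathrm{WD}_L^{2/(L+1)}$ is the cost induced by the weight decay penalty $\sum_\ell\|W_\ell\|_{\mathsf F}^2$. Biases are free, so our lower bounds also hold when they are penalized.

All functions in $\mathcal P_L$ and $\mathcal F_L$ are $1$-Lipschitz. A diagonal argument therefore shows that both costs are lower semicontinuous under pointwise convergence. They are invariant under translations, addition of constants, and the rescaling $u\mapsto ru(\cdot/r)$, with the corresponding change of domain. Precomposition with a matrix $A$ multiplies them by at most $|A|$.

**Lemma 2.3.** *For layers with any intermediate dimensions,*
$$\mathrm{WD}_L(f^{(L)}\circ\cdots\circ f^{(1)};\mathbb R^{d_0})\le\prod_{\ell=1}^L4\|f^{(\ell)}\| .$$

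*Proof.* Apply Lemma 2.2 to each coordinate of $f^{(\ell)}$, and write its linear term with two neurons. After balancing the neurons, this approximates $f^{(\ell)}$ by maps $V^{(\ell)}\rho(W^{(\ell)}x-b)+c$ with $\|V^{(\ell)}\|_{\mathsf F}^2=\|W^{(\ell)}\|_{\mathsf F}^2\le4\|f^{(\ell)}\|$. Their composition has weight matrices $W^{(1)}$, $W^{(\ell+1)}V^{(\ell)}$, and $V^{(L)}$. The claim follows from submultiplicativity of the Frobenius norm and homogeneity of $\rho$. ∎

### 2.3. Variational inequalities over wedges

Let $F:\mathbb R^k\to\mathbb R^k$ be continuous and strongly monotone, and let $P$ be a nonempty closed convex polyhedron. For each $y$ there is a unique point $x=X_P(y)\in P$ such that
$$(F(x)-y)\cdot(x'-x)\ge0\qquad\text{for all }x'\in P;\tag{2.2}$$
see [11, Section 2.3]. In particular $X_{\mathbb R^k}=F^{-1}$. When $F$ is the identity, $X_P$ is the nearest-point map.

The next lemma converts an identity between discontinuous functions of $x$ into an identity between continuous functions of $y$.

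**Lemma 2.4.** *Let $P_1,\dots,P_n$ be nonempty closed convex polyhedra and let $f_1,\dots,f_n$ be continuous. If $\sum_jf_j1_{P_j}=0$ everywhere, then $\sum_jf_j\circ X_{P_j}=0$.*

*Proof.* We use the additivity of the Euler characteristic [4, Section I.7]: if $\sum_jc_j1_{K_j}=0$ for compact convex sets $K_j$, then $\sum_{j:K_j\ne\emptyset}c_j=0$.

Fix $x$ and $y$, and let $I=\{j:x\in P_j\}$. For $j\in I$, let $T_j$ be the tangent cone of $P_j$ at $x$. Evaluating the hypothesis at $x+tv$ and letting $t\downarrow0$ gives
$$\sum_{j\in I}f_j(x)1_{T_j}(v)=0\qquad\text{for all }v.\tag{2.3}$$
Put $K=\{v:(F(x)-y)\cdot v=-1,\ |v|\le R\}$. For $R$ large enough and $j\in I$, (2.2) says that $X_{P_j}(y)=x$ exactly when $T_j\cap K=\emptyset$.

Multiplying (2.3) by $1_K$ and taking Euler characteristics shows that the sum of $f_j(x)$ over those $j\in I$ with $X_{P_j}(y)\ne x$ is zero. The sum over all $j\in I$ is zero by (2.3) at $v=0$. Hence $\sum_{j:X_{P_j}(y)=x}f_j(x)=0$. Now sum over the distinct points $x$ among the $X_{P_j}(y)$. ∎

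A *wedge* is a set $P=\{x:w_i\cdot x\ge b_i,\ i=1,\dots,m\}$, where $0\le m\le k$ and the $w_i$ are linearly independent unit vectors. Put $\Delta(P)=\det(w_i\cdot w_j)^{1/2}$, with $\Delta(\mathbb R^k)=1$. Deleting a constraint does not decrease $\Delta$.

Let $w_1^*,\dots,w_m^*$ be the dual basis in the span of the $w_i$, so that $|w_i^*|\le1/\Delta(P)$. Let $P^i=P\cap\{w_i\cdot x=b_i\}$ be the $i$th facet. Passing from the facets to the wedge takes one ReLU layer.

**Lemma 2.5.** *For every wedge $P$,*
$$F(X_P(y))=y+\sum_{i=1}^mw_i\,\rho(\lambda_i(y)),\qquad\text{where}\quad\lambda_i(y)=w_i^*\cdot\big(F(X_{P^i}(y))-y\big).$$

*Proof.* A point $x\in P$ solves (2.2) exactly when $F(x)-y=\sum_l\mu_lw_l$ with $\mu_l\ge0$ and $\mu_l(w_l\cdot x-b_l)=0$. The multipliers are unique. The same conditions characterize the solution in $P^i$, except that its $i$th multiplier has unrestricted sign. That multiplier is $\lambda_i(y)$.

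If $\lambda_i(y)\ge0$, then $X_{P^i}(y)$ solves the problem on $P$, so $\mu_i=\lambda_i(y)$. If $\mu_i>0$, then $X_P(y)$ lies in $P^i$ and solves the problem there, so $\lambda_i(y)=\mu_i>0$. Together these give $\mu_i=\rho(\lambda_i(y))$. ∎

**Lemma 2.6.** *Let $F:\mathbb R^k\to\mathbb R^k$ be a $1$-strongly monotone finite layer of size at most $M$, where $M\ge1$. Let $\varphi$ be a scalar finite layer of size at most $1$, and let $Q$ be a wedge. Then there are finitely many wedges $P_j,P_l'$, vectors $c_j$, and scalars $\kappa_l$ such that*
$$1_Q\,\varphi=\sum_j1_{P_j}\,(c_j\cdot F)+\sum_l\kappa_l1_{P_l'}\qquad\text{everywhere},\tag{2.4}$$
*with $\sum_j|c_j|\le\Lambda_kM^k$ and $\Delta(P_j)\ge1/\Lambda_k$.*

We prove Lemma 2.6 in Appendix A. Its bounds depend neither on the number of neurons nor on the angles between them.

## 3. An Inverse Function Theorem for Deep ReLU Networks

We can now give the main positive result. Taking $\varphi$ to be a coordinate function bounds the cost of $F^{-1}$ itself.

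**Theorem 3.1.** *Let $F:\mathbb R^d\to\mathbb R^d$ be an $\alpha$-strongly monotone layer of size at most $M$, for example $M=2\|F\|$. Let $\varphi$ be a scalar layer of size at most $1$. Then*
$$\mathrm{PN}_d(\varphi\circ F^{-1};\mathbb R^d)\le\frac{\Lambda_d}{\alpha}\Big(\frac M\alpha\Big)^{d(d+3)/2}.$$
*If $F$ and $\varphi$ are finite, then $\varphi\circ F^{-1}$ equals a finite network with $d$ hidden layers whose path-norm satisfies this bound.*

*Remark 3.2.* The theorem covers every residual layer $F=\mathrm{id}+f$ with $\operatorname{Lip}(f)<1$. It also covers the equilibrium equation $z=f(z)+Ux$ when $\mathrm{id}-f$ is strongly monotone. The depth is then the dimension of $z$, whatever the dimension of $x$.

*Proof of Theorem 3.1.* We first prove the following statement by induction on $k$. Under the hypotheses of Lemma 2.6,
$$\varphi\circ X_Q\in\Lambda_kM^{k(k+3)/2}\,\mathcal P_k.\tag{3.1}$$
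For $k=0$ the function is constant. Let $k\ge1$. Applying Lemma 2.4 to (2.4), and then Lemma 2.5 to each $P_j$, gives
$$\varphi(X_Q(y))=\sum_l\kappa_l+\sum_j\Big(c_j\cdot y+\sum_i(c_j\cdot w_{j,i})\,\rho(\lambda_{j,i}(y))\Big).\tag{3.2}$$

Fix one of the wedges $P=P_j$ and a facet $P^i$. Parametrize the hyperplane containing $P^i$ by $z\mapsto x_0+Uz$, where $U:\mathbb R^{k-1}\to\mathbb R^k$ is a linear isometry. The facet corresponds to a wedge $\hat Q\subset\mathbb R^{k-1}$. The map $\hat F(z)=U^{\mathsf T}F(x_0+Uz)$ is a $1$-strongly monotone finite layer of size at most $M$. If $\hat X$ denotes its solution map, then (2.2) shows that
$$X_{P^i}(y)=x_0+U\hat X_{\hat Q}(U^{\mathsf T}y).$$
Consequently
$$\lambda_i(y)=\hat\varphi\big(\hat X_{\hat Q}(U^{\mathsf T}y)\big)-w_i^*\cdot y,\qquad\hat\varphi(z)=w_i^*\cdot F(x_0+Uz).$$
Since $|w_i^*|\le\Lambda_k$, the finite layer $\hat\varphi$ has size at most $\Lambda_kM$. The induction hypothesis yields
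$$\lambda_i\in\Lambda_kM^{1+(k-1)(k+2)/2}\,\mathcal P_{k-1}.$$
Substitute this in (3.2) and use $\sum_j|c_j|\le\Lambda_kM^k$. Since $k+1+(k-1)(k+2)/2=k(k+3)/2$, we obtain (3.1).

For finite layers, the theorem follows by applying (3.1) to $F/\alpha$ with $Q=\mathbb R^d$, because $F^{-1}(y)=(F/\alpha)^{-1}(y/\alpha)$.

In general, take $F_n$ and $\varphi_n$ from Lemma 2.2. For large $n$, $F_n$ is $\alpha_n$-strongly monotone with $\alpha_n\to\alpha$. For $x=F^{-1}(y)$ we have
$$|F_n^{-1}(y)-x|\le\alpha_n^{-1}|F(x)-F_n(x)|\to0 .$$
Thus $\varphi_n\circ F_n^{-1}\to\varphi\circ F^{-1}$ pointwise, and the bound passes to the limit. ∎

Locally, monotonicity can be replaced by the classical hypothesis on the derivative.

**Corollary 3.3.** *If a layer $F:\mathbb R^d\to\mathbb R^d$ is differentiable at $x_0$ with invertible derivative, then it has a local inverse near $F(x_0)$ with finite $\mathrm{PN}_d$.*

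*Proof.* Translate so that $x_0=0$, and put $A=DF(0)$. Let $f_r$ be the part of the integral (2.1) with $0<|b|<r$. Its size tends to zero with $r$, and it is differentiable at $0$ by dominated convergence.

On $B(0,r)$, the map $F-c_0-f_r$ is positively homogeneous and differentiable at $0$. It therefore equals $A_rx$, where $A_r=A-Df_r(0)\to A$. For small $r$, the layer $A^{-1}(c_0+A_rx+f_r(x))$ is strongly monotone on $\mathbb R^d$ and agrees with $A^{-1}F$ on $B(0,r)$. Apply Theorem 3.1 to it. ∎

## 4. Inverses of Infinite Cost

We next show that neither the depth nor the regularizer in Theorem 3.1 can be changed in the expected ways. We begin with two constructions.

**Proposition 4.1.** *For every $d\ge1$, $0<\delta\le1/2$, and $T>0$, there is a layer $f$ of size at most $\delta$ with $f(0)=0$ such that*
$$\mathrm{PN}_{d-1}\big((\mathrm{id}+f)^{-1};B(0,d)\big)>T .$$

The proof is in Appendix B.

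For the second construction, put $r_j=10^{-2^j}$ for $j\ge1$, and let $\xi_j$ be independent and uniform on $\{-1,0,1\}$. Let $\nu_1$ and $\nu_2$ be the laws of $\sum_{j\text{ odd}}\xi_jr_j$ and $\sum_{j\text{ even}}\xi_jr_j$. For $0<\eta\le1/4$, define the $C^1$ layer
$$F(x_1,x_2)=\big(x_1+\phi_2(x_2),\ x_2+\phi_1(x_1)\big),\qquad\phi_i(t)=\eta\int\rho(t-b)\,d\nu_i(b).\tag{4.1}$$
The layer $F-\mathrm{id}$ has size at most $2\eta$, and $|F(0)|\le\eta$.

**Proposition 4.2.** *The map (4.1) satisfies $\mathrm{WD}_L(F^{-1};B(0,2))=\infty$ for every $L$.*

The proof is in Appendix C. Informally, the second derivative of $F^{-1}$ is carried by two families of curves, and each family bends where it meets the other. Whichever family a network produces first would require the other to be present already.

For $0<\varepsilon\le1/4$, let $\mathcal B_\varepsilon$ be the set of layers $f:\mathbb R^d\to\mathbb R^d$ with $\|f\|\le\varepsilon$. With locally uniform convergence, this is a compact metrizable space. For $f\in\mathcal B_\varepsilon$, the map $\mathrm{id}+f$ is $\frac12$-strongly monotone.

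**Theorem 4.3.** *For all $f$ in a dense $G_\delta$ subset of $\mathcal B_\varepsilon$, the map $F=\mathrm{id}+f$ has the following properties on every nonempty open set $U\subset\mathbb R^d$.*

1. *$\mathrm{PN}_L(F^{-1};U)<\infty$ if and only if $L\ge d$.*
2. *If $d\ge2$, then $\mathrm{WD}_L(F^{-1};U)=\infty$ for every $L$. In particular, $F^{-1}$ does not agree on $U$ with an element of $\mathcal R\mathrm{BV}^2_{\mathsf{deep}}(L)$, for any depth and any intermediate dimensions.*

*Remark 4.4.* The restriction $d\ge2$ in Item 2 is necessary, by Theorem 3.1 and the inclusion $\mathcal P_1\subset2\mathcal F_1$.

*Proof of Theorem 4.3.* Let $\mathrm{cost}$ denote $\mathrm{PN}_{d-1}$ or, when $d\ge2$, one of the $\mathrm{WD}_L$. For a rational open ball $U$ and a positive integer $T$, consider
$$\mathcal A=\{f\in\mathcal B_\varepsilon:\mathrm{cost}((\mathrm{id}+f)^{-1};U)\le T\}.$$
This set is closed, since inversion is continuous and the cost is lower semicontinuous. By Baire's theorem, Theorem 3.1, and Lemma 2.3, it suffices to show that $\mathcal A$ has empty interior.

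By Proposition 2.1, finite layers of norm less than $\varepsilon$ are dense in $\mathcal B_\varepsilon$. Let $f_0$ be one. The map $F_0=\mathrm{id}+f_0$ is affine near some point $x_0$ with $y_0=F_0(x_0)\in U$. Its derivative $A$ there satisfies $|A|\le3/2$.

For any small $\delta>0$, Proposition 4.1 or 4.2 supplies $F_*=\mathrm{id}+f_*$, where $f_*$ has size at most $\delta$, $|f_*(0)|\le\delta$, and
$$\mathrm{cost}(F_*^{-1};B(0,d))>2T .$$
In the second case we extend (4.1) by the identity in the remaining coordinates. For $0<r\le1$, set
$$F(x)=F_0(x)+rAf_*\big((x-x_0)/r\big).$$
Then $\|F-F_0\|\le\Lambda_d(1+|x_0|)\delta$. Thus, for small $\delta$, the layer $F-\mathrm{id}$ lies in $\mathcal B_\varepsilon$ and is as close to $f_0$ as we wish.

For $r$ small enough and all $y\in B(0,d)$, we have $y_0+rAy\in U$ and
$$F_*^{-1}(y)=\big(F^{-1}(y_0+rAy)-x_0\big)/r .$$
Hence $2T<\frac32\,\mathrm{cost}(F^{-1};U)$, and so $F-\mathrm{id}\notin\mathcal A$. ∎

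## 5. Applications to Training Inverse Networks

Although Theorem 4.3 concerns infinite-width layers, it has consequences for finite networks and finite data sets.

**Corollary 5.1.** *Let $d\ge2$, and fix $L$ and a nonempty open set $U$. As $f$ ranges over the finite layers in $\mathcal B_\varepsilon$, the cost $\mathrm{WD}_L((\mathrm{id}+f)^{-1};U)$ is unbounded. The cost $\mathrm{PN}_L((\mathrm{id}+f)^{-1};U)$ is bounded if and only if $L\ge d$.*

*Proof.* By density and lower semicontinuity, a bound for finite layers would hold on all of $\mathcal B_\varepsilon$. Now use Theorems 3.1 and 4.3. ∎

*Remark 5.2.* Each of these inverses is continuous and piecewise linear. For large $d$ it can therefore be represented with far fewer than $d$ hidden layers [1, 6]. Corollary 5.1 shows that such representations cannot have uniformly bounded path-norm.

**Corollary 5.3.** *Let $d\ge2$ and let $F$ be as in Theorem 4.3. Let $y_1,y_2,\dots$ be distinct and dense in a nonempty open set $U$. Fix $L$, and consider interpolating the data $(y_n,F^{-1}(y_n))$, $n\le N$. As $N\to\infty$:*

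1. *The infimum of $\sum_{\ell=1}^L\|f^{(\ell)}\|$, over all interpolants and all intermediate dimensions, tends to infinity. The same holds for weight decay.*
2. *The infimum of the path-norm over finite interpolating networks with $L$ hidden layers stays bounded if and only if $L\ge d$.*

*Proof.* These infima are nondecreasing in $N$. Interpolants of bounded cost are uniformly Lipschitz, so they converge to $F^{-1}$ on $U$. The divergence statements then follow from Lemma 2.3, lower semicontinuity, and Theorem 4.3.

For $L\ge d$, let $S=\{(h(y_n))_{n\le N}:h\in\mathcal P_L\}$. This set is convex and symmetric and spans $\mathbb R^N$, so it contains a neighborhood of $0$. By Theorem 3.1, each coordinate of the labels lies in $\overline{MS}\subset(M+1)S$, with $M$ independent of $N$. ∎

## 6. Conclusion

We have determined the depth needed to undo one strongly monotone ReLU layer on $\mathbb R^d$ at finite cost. It is exactly $d$ for the path-norm. For weight decay and for the compositional regularizer of [18], it is infinite when $d\ge2$.

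Two questions remain. We do not know whether Theorem 3.1 holds for all bi-Lipschitz layers. Our lower bounds also give no rate for the divergence in Corollary 5.3.

## Appendix A. Proof of Lemma 2.6

A *step function* on $\mathbb R^k$ is a scalar- or vector-valued function that is constant on each component of the complement of finitely many distinct hyperplanes $H_i=\{w_i\cdot x=b_i\}$, where $|w_i|=1$ and $i\le n$. An *expansion* of a step function $\sigma$ is an almost everywhere identity $\sigma=\sum_jc_j1_{P_j}$ with finitely many wedges. Its *mass* is $\sum_j|c_j|$.

Choose a unit vector $\theta$ parallel to none of the $H_i$, and orient the normals so that $w_i\cdot\theta>0$. Write $x=z+t\theta$ with $z\in\theta^\perp$. The line through $z$ meets $H_i$ at a time $t_i(z)$ that is affine in $z$, and these times are distinct for almost every $z$. Summing the jumps along the line gives
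$$\sigma(x)=\sigma_0+\sum_{i=1}^n1[w_i\cdot x\ge b_i]\,\sigma_i(z)\qquad\text{a.e.}\tag{A.1}$$
Here $\sigma_0$ is the value of $\sigma$ on the cell where all $w_i\cdot x<b_i$, and $\sigma_i(z)$ is the jump at time $t_i(z)$. This jump depends only on the signs of $t_l(z)-t_i(z)$. So $\sigma_i$ is a step function on $\theta^\perp\cong\mathbb R^{k-1}$ with at most $n-1$ hyperplanes.

If $P'$ is a wedge in $\theta^\perp$, then $P=\{x:w_i\cdot x\ge b_i,\ z\in P'\}$ is a wedge, and
$$\Delta(P)\ge(w_i\cdot\theta)\,\Delta(P').\tag{A.2}$$
Thus expansions of the $\sigma_i$ give an expansion of $\sigma$. We use this twice, first to control angles and then to control mass.

**Lemma A.1.** *A step function with at most $n$ hyperplanes and $|\sigma|\le1$ has an expansion of mass at most $\Lambda_{k,n}$ in which every wedge has $\Delta\ge1/\Lambda_{k,n}$.*

*Proof.* The case $k=0$ is trivial. For $k\ge1$, any $n$ sufficiently thin equatorial bands fail to cover the sphere. We can therefore choose $\theta$ with $|w_i\cdot\theta|\ge1/\Lambda_{k,n}$ for all $i$. Apply the induction hypothesis to each $\sigma_i/2$, and use (A.1) and (A.2). ∎

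**Lemma A.2.** *Let $\mathcal C$ be an open convex subset of a finite-dimensional normed space. Suppose that*
$$Z(x)=Z_0+\sum_{i=1}^nJ_i\,1[w_i\cdot x\ge b_i],\qquad\sum_i\|J_i\|\le V,$$
*takes values in $\mathcal C$ for almost every $x\in\mathbb R^k$. Let $\Psi$ be smooth on $\mathcal C$, with derivatives of orders $0,\dots,k$ bounded by $K$. Then $\Psi\circ Z$ has an expansion of mass at most $K(1+V)^k$.*

*Proof.* Again $k=0$ is trivial. Reorienting and merging terms does not increase $\sum_i\|J_i\|$, so we may assume the setting of (A.1). Then $|\sigma_0|\le K$ and $\sigma_i=\Psi_i\circ Z_i$, where
$$\Psi_i=\Psi(\cdot+J_i)-\Psi,\qquad Z_i(z)=Z_0+\sum_{l\ne i}J_l\,1[t_i(z)\ge t_l(z)].$$
The function $Z_i$ has the same form as $Z$, and almost everywhere it takes values in $\mathcal C\cap(\mathcal C-J_i)$. On that set, the derivatives of $\Psi_i$ of orders $0,\dots,k-1$ are bounded by $K\|J_i\|$. By induction, the total mass is at most
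$$K+\sum_iK\|J_i\|(1+V)^{k-1}\le K(1+V)^k.\qquad∎$$

*Proof of Lemma 2.6.* Apply Lemma A.2 to $Z=(\nabla\varphi,DF)$, with the norm $|p|+|A|$ on pairs $(p,A)$, and with
$$\mathcal C=\{(p,A):|p|<2,\ v\cdot Av>\tfrac12|v|^2\text{ for all }v\ne0\},\qquad\Psi(p,A)=A^{-\mathsf T}p .$$
We may take $V=1+M$. Since $|A^{-1}|\le2$ on $\mathcal C$, we may take $K=\Lambda_k$. Hence $\Psi(Z)$ has an expansion of mass at most $\Lambda_kM^k$.

Multiply this expansion by $1_Q$, and apply Lemma A.1 with $n=2k$ to each product $1_Q1_P$. We obtain
$$1_Q\Psi(Z)=\sum_jc_j1_{P_j}\quad\text{a.e.},$$
with the required bounds on the $c_j$ and on $\Delta(P_j)$. On each cell, $\varphi-\Psi(Z)\cdot F$ has gradient $p-A^{\mathsf T}A^{-\mathsf T}p=0$. So $1_Q(\varphi-\Psi(Z)\cdot F)$ is a step function and has an expansion $\sum_l\kappa_l1_{P_l'}$. This proves (2.4) almost everywhere.

To obtain it everywhere, choose $\theta$ with $w\cdot\theta>0$ for every normal $w$ of $Q$, and with $w\cdot\theta\ne0$ for all other normals that occur. Whenever $w\cdot\theta<0$, replace the factor $1[w\cdot x\ge b]$ by $1-1[-w\cdot x\ge-b]$, and expand the products. This preserves the identity almost everywhere, multiplies the mass by at most $2^k$, and does not decrease $\Delta$.

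Every normal now satisfies $w\cdot\theta>0$. Therefore each indicator takes the same value at $x$ as at $x+v$, for all sufficiently small $v$ in an open cone around $\theta$. The identity holds at almost all of these points, so by continuity of $F$ and $\varphi$ it holds at $x$. ∎

## Appendix B. Proof of Proposition 4.1

We measure the distance from affine functions by the seminorm
$$\beta(h;p,r)=\frac1r\min_{\ell\text{ affine}}\ \max_{B(p,r)}|h-\ell|\le\operatorname{Lip}(h).$$
Put $\eta=\delta/d$. For $i<d$, let $q_i:[0,\frac14]\to\mathbb R^d$ have $i$th coordinate zero and remaining coordinates $t^2,\dots,t^d$. Extend it to $\mathbb R$ by $q_i(t)=\int_0^{1/4}q_i''(b)\rho(t-b)\,db$. It is a layer of size at most $1$.

Let $\gamma_i(t)=te_i+\eta q_i(t)$, and let the $t_i$ be independent and uniform on $[0,\frac14]$. Then $|\gamma_i(t_i)|\le\frac12$. A hyperplane contains at most $d$ points of the arc $\gamma_i([0,\frac14])$. By compactness of the set of hyperplanes meeting the unit ball,
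$$\omega(s):=\max_i\sup_H\ \mathbb P\big(\operatorname{dist}(\gamma_i(t_i),H)\le s\big)\to0\qquad\text{as }s\downarrow0 .$$

**Lemma B.1.** *For $0\le m\le d-1$ and $\epsilon>0$, there are $s_1,\dots,s_{m+1}\in(0,1]$ such that $p_m=\sum_{i\le m}s_i\gamma_i(t_i)$ satisfies*
$$\mathbb E\,\beta(h;p_m,s_{m+1})\le\epsilon\qquad\text{for all }h\in\mathcal P_m .$$

*Proof.* For $m=0$ the left side is zero. For $m\ge1$, choose $0<s\le\frac12$ with $\omega(s)\le\epsilon/4$. Take $s_1,\dots,s_m$ from the statement for $m-1$ with tolerance $s\epsilon/2$, and put $s_{m+1}=s\,s_m$. Then $B(p_m,s_{m+1})\subset B(p_{m-1},s_m)$.

Fix $g\in\mathcal P_{m-1}$ and condition on $p_{m-1}$. Let $\ell$ attain $\beta'=\beta(g;p_{m-1},s_m)\le1$. Comparing $g$ and $\ell$ along a diameter gives $|\nabla\ell|\le2$. Now $\beta(g;p_m,s_{m+1})\le\beta'/s$, and
$$\beta(\rho(g);p_m,s_{m+1})\le\beta'/s+2\cdot1\big[\ell\text{ changes sign on }B(p_m,s_{m+1})\big].$$
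The last event has conditional probability at most $\omega(s)$. Both expectations are therefore at most $\epsilon$. Since $\beta$ is a seminorm that vanishes on constants, the bound extends to $\mathcal P_m$. ∎

*Proof of Proposition 4.1.* Apply Lemma B.1 with $m=d-1$, and define
$$F(x)=\sum_{i<d}s_i\gamma_i(x_i/s_i)+\big(x_d+\eta\rho(x_d)\big)e_d .$$
Then $f=F-\mathrm{id}$ has size at most $d\eta=\delta$, and $f(0)=0$. Let $u$ be the last coordinate of $F^{-1}$. Since $p_{d-1}=F(s_1t_1,\dots,s_{d-1}t_{d-1},0)$, we have
$$u(p_{d-1}+te_d)=t-\frac{\eta}{1+\eta}\rho(t).$$
Taking a second difference with step $s_d$ gives $\beta(u;p_{d-1},s_d)\ge\eta/8$.

All these balls lie in $B(0,d)$. If $u$ is a pointwise limit there of functions in $M\mathcal P_{d-1}$, then the convergence is uniform, and so $\eta/8\le M\epsilon$. It remains to choose $\epsilon<\eta/(8T)$. ∎

## Appendix C. Proof of Proposition 4.2

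Let $F$ be the map (4.1). We compose every network with $F$ and regard it as a function of $x\in\Omega=[-1,1]^2$. Note that $F(\Omega)\subset B(0,2)$.

The coordinates of $F$ satisfy an asymptotic relation between second differences and first derivatives. We show that each hidden layer inherits this relation, whereas the function $x_1$ violates it.

### C.1. Second differences along curves

For a continuous, possibly vector-valued function $\varphi$ on a compact interval, put $V(\varphi)=\|\varphi'\|_\infty+\operatorname{Var}(\varphi')$. We set $V(\varphi)=\infty$ unless $\varphi$ is Lipschitz with derivative of bounded variation. For $h\in C(\Omega)$, let
$$\|h\|_*=\sup_c\frac{V(h\circ c)}{V(c)},$$
where $c$ ranges over nonconstant piecewise affine paths in $\Omega$.

Writing $V$ as a supremum of expressions in difference quotients shows that $\|\cdot\|_*$ is lower semicontinuous under pointwise convergence and obeys Minkowski's integral inequality. It dominates the Lipschitz constant, and it equals $|\nabla h|$ for affine $h$. If $\|h\|_*<\infty$, the one-sided partial derivatives exist at every interior point. We write $\nabla^+h=(\partial_1^+h,\partial_2^+h)$.

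Let $\varphi$ be scalar with $V(\varphi)<\infty$. For each component $U$ of $\{\varphi>0\}$, let $\omega(U)$ be the Lipschitz constant of $\varphi$ on $U$. If $\varphi$ vanishes at both ends of $U$, then $\omega(U)\le\operatorname{Var}_U(\varphi')$. There are at most two other components, so
$$\sum_U\omega(U)\le2V(\varphi).\tag{C.1}$$
Since $\rho(\varphi)'=\sum_U1_U\varphi'$ almost everywhere, it follows that $V(\rho(\varphi))\le5V(\varphi)$. (Sharper univariate estimates appear in [14].) Therefore
$$\|\rho(h)\|_*\le5\|h\|_*.\tag{C.2}$$
In particular, $\|w\cdot F\|_*\le5$ for unit vectors $w$.

Let $\Gamma_i$ be the support of $\nu_i$, and put $\Gamma=\Gamma_1\times\Gamma_2$ and $\nu=\nu_1\otimes\nu_2$. We regard the digits $\xi_j$ as functions on these sets. Put $i(j)=1$ for odd $j$ and $i(j)=2$ for even $j$. Recall that $r_{j+1}=r_j^2$. If the digits of $t,t'\in\Gamma_i$ first differ at index $l$, then
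$$r_l/2\le r_l-3r_{l+2}\le|t-t'|\le3r_l.\tag{C.3}$$
A *cluster of level $j$* is a subset of $\Gamma_{i(j)}$ obtained by fixing its digits up to index $j$. It has mass $m_j=3^{-\lceil j/2\rceil}$. We call it a *middle* cluster if $\xi_j=0$. Distinct middle clusters of level $j$ are more than $8r_j$ apart.

For $x\in\Gamma$ and $i=i(j)$, define
$$S_jh(x)=\frac{h(x+r_je_i)+h(x-r_je_i)-2h(x)}{r_jm_j},\qquad q_i(x)=\eta\,DF(x)^{-1}e_{3-i},$$
$$E_jh=1[\xi_j=0]\,\big(S_jh-q_i\cdot\nabla^+h\big).$$
Since $0\le\phi_i'\le\eta$, we have
$$|q_i|\le\tfrac13,\qquad q_i\cdot e_{3-i}=\frac{\eta}{1-\phi_1'\phi_2'}\ge\eta.\tag{C.4}$$
By (C.3), the second difference of $\phi_i$ with step $r_j$ at $t\in\Gamma_i$ is
$$\eta\int\rho(r_j-|t-b|)\,d\nu_i(b)=\eta m_j\big(r_j+O(r_{j+2})\big).$$
Hence
$$E_jh\to0\text{ uniformly on }\Gamma\qquad\text{for every }h\in\mathcal H_0:=\operatorname{span}\{1,F_1,F_2\}.\tag{C.5}$$

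A *flat graph* is a set $\{(\gamma(t),t):t\in T\}\subset\Gamma$, where $T$ is compact and $|\gamma(t)-\gamma(t')|\le12|t-t'|^2$ on $T$.

**Lemma C.1.** *The following statements hold, as do their counterparts with the two coordinates and the two parities exchanged.*

1. *The graph of a Lipschitz map from a compact subset of $\Gamma_2$ to $\Gamma_1$ is a finite union of flat graphs.*
2. *For every flat graph and every even $j$, we have $\int_T|E_jh(\gamma(t),t)|\,d\nu_2(t)\le5\|h\|_*$.*

*In particular, $\int|E_jh|\,d\nu\le5\|h\|_*$ for every $j$.*

*Proof.* Let $\gamma$ be Lipschitz, and let $t,t'$ first differ at index $l$. For large $l$ we have $|\gamma(t)-\gamma(t')|\le3\operatorname{Lip}(\gamma)r_l<r_{l-1}/2$. By (C.3), the digits of $\gamma(t)$ and $\gamma(t')$ then agree before index $l+1$. Thus $|\gamma(t)-\gamma(t')|\le3r_l^2\le12|t-t'|^2$. Splitting the domain into clusters of a sufficiently high level proves Item 1.

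For Item 2, choose points $t_1<\dots<t_N$ of $T$, one in each middle cluster of level $j$ that meets $T$. Let $\tilde\gamma$ equal $\gamma(t_k)$ on $[t_k-r_j,t_k+r_j]$ and be affine between these intervals. Its slope on the $k$th gap is at most $24(t_{k+1}-t_k)$ in absolute value, and these bounds sum to less than $1$. So $c(t)=(\tilde\gamma(t),t)$ has $V(c)\le4$, and
$$\sum_km_j\,|S_jh(\gamma(t_k),t_k)|\le\operatorname{Var}\big((h\circ c)'\big)\le4\|h\|_* .$$
Take the supremum over the choices of the $t_k$, and add $|q_2\cdot\nabla^+h|\le\|h\|_*$. The last assertion follows by taking $\gamma$ constant and integrating over its value. ∎

### C.2. Limits of networks with bounded weight decay

Let $\mathcal H\subset C(\Omega)$ be a linear space. Let $\pi$ be a finite positive Borel measure on $C(\Omega)$ whose support is compact, contained in $\mathcal H$, and bounded in $\|\cdot\|_*$. We call
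$$\mathcal H'=\Big\{c+\int\rho(g)\,\psi(g)\,d\pi(g):c\in\mathbb R,\ \psi\in L^2(\pi)\Big\}$$
a *successor* of $\mathcal H$. By (C.2) and the separability of $L^2(\pi)$, every successor is separable for $\|\cdot\|_*$. This separability is the feature of weight decay that the proof uses.

**Lemma C.2.** *If $\mathrm{WD}_L(u;F(\Omega))<\infty$, there are spaces $\mathcal H_1,\dots,\mathcal H_L$, with $\mathcal H_\ell$ a successor of $\mathcal H_{\ell-1}$, such that $u\circ F\in\mathcal H_L$.*

*Proof.* After scaling $u$, take $u_n\in\mathcal F_L$ with $u_n\circ F\to u\circ F$ on $\Omega$. Neurons with zero incoming weights can be absorbed into biases. Write the $k$th neuron of layer $\ell$, as a function on $\Omega$, in the form $s_k\rho(g_k)$, where $s_k$ is the norm of its incoming weights. Then $\sum_ks_k^2\le1$.

If $g_k$ has no zero in $\Omega$, move its bias until a zero first appears. This changes $\rho(g_k)$ on $\Omega$ by a constant, which the next layer absorbs. Having done this layer by layer, put $\pi_\ell^n=\sum_ks_k^2\delta_{g_k}$.

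Each normalized preactivation of layer $\ell+1$, and the output when $\ell=L$, has the form $c+\int\rho(g)\,d\sigma(g)$. Here $\sigma=\sum_kv_ks_k\delta_{g_k}$ with $|v|\le1$. By Cauchy–Schwarz,
$$\|\sigma\|\le1,\qquad\Big|\int\chi\,d\sigma\Big|\le\|\chi\|_{L^2(\pi_\ell^n)}\quad\text{for all }\chi.\tag{C.6}$$
Induction with (C.2) gives $\|g_k\|_*\le5^\ell$ in layer $\ell$. All the measures are therefore supported in
$$\{g\in C(\Omega):\|g\|_*\le5^L,\ g\text{ has a zero}\},$$
which is compact by the Arzelà–Ascoli theorem. Pass to a subsequence along which $\pi_\ell^n\to\pi_\ell$ weakly for each $\ell$, and use $\pi_\ell$ to define $\mathcal H_\ell$.

The support of $\pi_1$ lies in the closed subspace $\mathcal H_0$. Any $h$ in the support of $\pi_{\ell+1}$ is a uniform limit of atoms $c_n+\int\rho(g)\,d\sigma_n(g)$ of $\pi_{\ell+1}^n$. Along a further subsequence, $\sigma_n$ converges weakly to some $\sigma$, and then $c_n$ converges too. By (C.6), $|\int\chi\,d\sigma|\le\|\chi\|_{L^2(\pi_\ell)}$ for continuous $\chi$. Thus $\sigma=\psi\pi_\ell$ with $\psi\in L^2(\pi_\ell)$, and $h\in\mathcal H_\ell$. The same argument applied to the outputs gives $u\circ F\in\mathcal H_L$. ∎

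### C.3. Propagation through a layer

Call a $\|\cdot\|_*$-separable space $\mathcal H$ *tame* if there are a compact set $K\subset\Gamma$ with $\nu(K)>0$ and a set $J$ containing infinitely many indices of each parity, such that
$$\lim_{j\in J,\ j\to\infty}\int_K|E_jh|\,d\nu=0\qquad\text{for every }h\in\mathcal H .$$

**Lemma C.3.** *A successor of a tame space is tame.*

*Proof.* Let $\mathcal H$ be tame, and take a countable dense subset $\mathcal G$. By a diagonal argument in each parity, we may thin $J$ so that $E_jh\to0$ almost everywhere on $K$ for each $h\in\mathcal G$. By Egorov's theorem, we may shrink $K$, keeping it compact and of positive measure, so that each of these convergences is uniform on $K$. The sets $K$ and $J$ are now fixed.

Density and Lemma C.1 imply that, for every $g\in\mathcal H$ and every flat graph contained in $K$,
$$\int_T|E_jg(\gamma(t),t)|\,d\nu_2(t)\to0\qquad\text{along even }j\in J.\tag{C.7}$$
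Fix $g\in\mathcal H$. Call $(s,t)\in K$ a *crossing* if $g(s,t)=0$ and both one-sided derivatives of $g(\cdot,t)$ at $s$ are nonzero.

*Step 1: for $\nu_2$-almost every $t$ there is no crossing at height $t$.*

Every crossing lies in one of the compact sets
$$Z_n=\{(s,t)\in K:g(s,t)=0,\ |g(s+\tau,t)|\ge|\tau|/n\text{ for }|\tau|\le1/n\},\qquad n\ge2 .$$
If $(s,t),(s',t')\in Z_n$ and $|s-s'|\le1/n$, then
$$|s-s'|/n\le|g(s',t)|\le\operatorname{Lip}(g)|t-t'| .$$
So $Z_n$ is a finite union of Lipschitz graphs, and hence of flat graphs. Let $\gamma:T\to\Gamma_1$ describe one of them. We must show that $\nu_2(T)=0$.

Since $g$ vanishes on the graph,
$$|g(\gamma(t),t')|\le12\operatorname{Lip}(g)|t-t'|^2\qquad\text{for }t,t'\in T.\tag{C.8}$$
All but countably many $t\in T$ are limits from the right of points of $T$. At these points (C.8) gives $\partial_2^+g(\gamma(t),t)=0$. Also $|\partial_1^+g|\ge1/n$ on $Z_n$. By (C.4), it follows that $|q_2\cdot\nabla^+g|\ge\eta/n$ at $\nu_2$-almost every point of the graph.

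For even $j$, put $T_j=\{t\in T:\xi_j(t)=0,\ t\pm r_j\in T\}$. Then $\nu_2(T_j)\to\nu_2(T)/3$. Indeed, this is immediate when $T$ is a finite union of clusters. It follows in general by approximation in measure, because the shifts by $\pm r_j$ carry $\nu_2$ on $\{\xi_j=0\}$ to $\nu_2$ on $\{\xi_j=\pm1\}$.

For $t\in T_j$, (C.8) gives $|S_jg(\gamma(t),t)|\le24\operatorname{Lip}(g)r_j/m_j\to0$. Therefore the lower limit of the integral in (C.7) is at least $\eta\,\nu_2(T)/(3n)$. This forces $\nu_2(T)=0$.

*Step 2: $\int_K|E_j\rho(g)|\,d\nu\to0$ along $J$.*

Let $j$ be odd, and let $I=I_j(x)$ be the segment from $x-r_je_1$ to $x+r_je_1$. Put
$$R_j(x)=\frac{2\cdot1[\xi_j=0]}{r_jm_j}\min\Big\{\max_I\rho(g),\ \max_I\rho(-g)\Big\}.$$
A second difference of a nonnegative function is at most twice its maximum in absolute value. Since $\rho(g)=g+\rho(-g)$, we obtain $|S_j\rho(g)|\le|S_jg|+R_j$ wherever $\xi_j=0$. If $g$ has no zero on $I$, then $E_j\rho(g)$ is either $E_jg$ or $0$. In all cases,
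$$|E_j\rho(g)|\le|E_jg|+2|\nabla^+g|\,1[g\text{ has a zero on }I]+R_j .$$

The first term tends to zero in $L^1(K,\nu)$ by tameness. The second converges boundedly to $2|\nabla^+g|\,1[g=0]$. On any horizontal or vertical line, the zeros with nonzero right derivative along that line are countable. Since the $\nu_i$ have no atoms, this limit vanishes $\nu$-almost everywhere.

For the third term, fix $t$ and put $\varphi=g(\cdot,t)$ and $K_t=\{s:(s,t)\in K\}$. For each middle cluster of level $j$ that meets $K_t$, choose a closed interval $I'$ of length $4r_j$ centered at a point of the intersection. These intervals are disjoint, and
$$\int_{K_t}R_j(s,t)\,d\nu_1(s)\le\sum_{I'}\frac2{r_j}\min\Big\{\max_{I'}\rho(\varphi),\ \max_{I'}\rho(-\varphi)\Big\}.\tag{C.9}$$
Consider a nonzero summand, and let $U$ be a component of $\{\varphi>0\}$ containing a maximizer of $\varphi$ on $I'$. Since $\varphi$ changes sign on $I'$, this interval contains an endpoint $z$ of $U$ with $\varphi(z)=0$. Assign the summand to the pair $(U,z)$. It is at most $8\omega(U)$, and each pair receives at most one summand. By (C.1), these bounds are summable over all pairs, with sum at most $32\|g\|_*$.

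Suppose that there is no crossing at height $t$, and fix a pair $(U,z)$.

- If $z\notin K_t$, the pair receives nothing for large $j$, because $K_t$ is compact.
- If $z\in K_t$, one of the one-sided derivatives of $\varphi$ at $z$ vanishes. Near $z$, $\varphi(s)$ is then a function that does not change sign, plus $o(|s-z|)$. Hence the summand assigned to $(U,z)$ tends to zero.

By dominated convergence over the pairs, (C.9) tends to zero. Step 1 and dominated convergence in $t$ now give $\int_KR_j\,d\nu\to0$. This proves Step 2 for odd $j$. For even $j$, exchange the coordinates and parities in (C.7) and in both steps.

*Step 3: the successor.*

Let $h=c+\int\rho(g)\psi(g)\,d\pi(g)$. The integrands are uniformly Lipschitz, so one-sided derivatives pass under the integral, and
$$\int_K|E_jh|\,d\nu\le\int|\psi(g)|\int_K|E_j\rho(g)|\,d\nu\,d\pi(g).$$
The inner integral is uniformly bounded by Lemma C.1 and (C.2). It tends to zero along $J$ by Step 2. Dominated convergence completes the proof. ∎

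*Proof of Proposition 4.2.* Suppose that the first coordinate $u$ of $F^{-1}$ has finite $\mathrm{WD}_L$ on $B(0,2)$. By Lemma C.2, $x_1=u\circ F$ lies in $\mathcal H_L$. By (C.5) and Lemma C.3, this space is tame. Let $K$ and $J$ witness its tameness.

For even $j$ we have $S_jx_1=0$, so (C.4) gives
$$\int_K|E_jx_1|\,d\nu\ge\eta\,\nu(K\cap\{\xi_j=0\}).$$
Approximating $K$ in measure by sets that depend on finitely many digits shows that the right side tends to $\eta\,\nu(K)/3>0$. This contradicts tameness. ∎
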